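# A Sharp Degree Condition for Simultaneously Optimal Leaders in Leader-Follower Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when one choice of leaders makes consensus dynamics on a connected undirected graph optimally robust to both disturbances and time delay. Pirani, Moradi Shahrivar, Fidan and Sundaram proved that a single leader optimizes the $\mathcal H_2$ norm, the $\mathcal H_\infty$ norm and the delay threshold if its degree is at least $2/x_{\min}^2$ times every other degree. Here $x_{\min}$ is the ratio of the smallest to the largest entry of the lowest eigenvector of the grounded Laplacian. We lower this factor to $\max\{2,1/x_{\min}\}$. For each $x\in(0,1)$, we show that no factor below $\max\{2,1/x\}$ suffices for all graphs with $x_{\min}\ge x$. Under the weaker condition, the leader also minimizes every delay-free $\mathcal H_q$ norm, $1<q\le\infty$, and the $\mathcal H_2$ and $\mathcal H_\infty$ norms at every uniform delay. We then give a sufficient condition for any number of leaders. Finally, we consider $m\le n^{1/2-\epsilon}$ leaders in an Erdős–Rényi graph with constant edge probability. A set optimizing all three original metrics exists asymptotically almost surely if $m\ll(n/\ln n)^{1/3}$, and asymptotically almost surely does not exist if $m\gg(n/\ln n)^{1/3}$.

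## I. Introduction

A leader in a consensus network holds its state fixed while the other agents move toward their neighbors. The placement of the leaders determines how strongly the network amplifies disturbances and how much communication delay it tolerates. These objectives generally favor different nodes [1]. In this paper we ask when they agree.

Robustness to disturbances is usually measured by the $\mathcal H_2$ or $\mathcal H_\infty$ norm [1], [3], [4], or by the Hardy–Schatten norms $\mathcal H_q$ [6]. Robustness to delay is measured by the delay at which stability is lost [5]. The combined effect of noise and delay has been analyzed for networks without leaders [7].

With leaders, each of these metrics depends only on the spectrum of the grounded Laplacian. Its smallest eigenvalue has been bounded through edge boundaries [1], [2], algebraic connectivity [8] and effective resistances [9], and estimated in random graphs for leaders chosen independently of the edges [2], [11]. We extend the two-sided edge-boundary bound of [1], [2] from this eigenvalue to a class of sums over the whole spectrum.

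We use this extension to select leaders. Most work on that problem treats one objective at a time [3], [4], [10]. The closest result to ours is Theorem 10 of [1]: node $k$ is the best single leader for the $\mathcal H_2$ norm, the $\mathcal H_\infty$ norm and the delay threshold if
$$d_k\ge 2d_i/x_{\min}^2\qquad\text{for all }i\ne k.\tag{1}$$
We replace the factor in (1) by $\max\{2,1/x_{\min}\}$, show that it is sharp for $0<x_{\min}<1$ in the sense of Theorem 3, and strengthen the conclusion. We also treat multiple leaders, a case left open in [1].

In Erdős–Rényi graphs with constant edge probability, all degrees are asymptotically equal, so conditions like (1) fail. Hitting times in these graphs are nevertheless governed by degrees [12], which settles the $\mathcal H_2$ objective for one leader. The extreme eigenvalues of the ungrounded Laplacian are described in [13]. For at most $n^{1/2-\epsilon}$ leaders, we find the order of the number of leaders at which a common optimizer ceases to exist.

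Section II fixes notation, and Section III defines the metrics and lists our contributions. Section IV develops the spectral inequalities. Section V applies them to general graphs and Section VI to random graphs. Section VII concludes.

## II. Notation

Let $\mathcal G$ be a connected undirected graph on $n$ nodes, with neighborhoods $\mathcal N_v$, degrees $d_v$, adjacency matrix $A$ and Laplacian $L$. The eigenvalues of $L$ are $0=\mu_1<\mu_2\le\dots\le\mu_n$. We write $\mathbf 1_X$ for the indicator vector of $X$ and $J$ for the all-ones matrix.

A leader set $S$ has $m\ge1$ nodes, and its complement $\mathcal F$ consists of $N=n-m\ge2$ followers. The grounded Laplacian $L_S$ is the principal submatrix of $L$ on $\mathcal F$. Its eigenvalues are $0<\lambda_1(S)\le\dots\le\lambda_N(S)=\lambda_{\max}(S)$. We drop the braces when $S=\{k\}$.

For every node $v$, put $\beta_v=|\mathcal N_v\cap S|$. Let $|\partial S|=\sum_{i\in\mathcal F}\beta_i$, $\bar\beta=|\partial S|/N$ and $\beta_{\max}=\max_{i\in\mathcal F}\beta_i$. Let $\bar\mu$ be the algebraic connectivity of the graph induced by $\mathcal F$. Interlacing and Weyl's inequality give $\lambda_2(S)\ge\max\{\mu_2,\bar\mu\}$.

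Finally, $\mathbf x$ is a nonnegative eigenvector for $\lambda_1(S)$, and $x_{\min}$ is its smallest entry when its largest entry is $1$. From [2, Theorem 1 and Lemma 1],
$$x_{\min}\bar\beta\le\lambda_1(S)\le\bar\beta,\qquad x_{\min}\ge1-\frac{2\sqrt{m|\partial S|}}{\bar\mu}\quad\text{if }\bar\mu>0.\tag{2}$$

## III. Problem Statement

With a disturbance $w$ and a uniform delay $\tau\ge0$, the deviation of the followers from equilibrium obeys
$$\dot e(t)=-L_S\,e(t-\tau)+w(t).$$
The transfer function is $G_\tau(s)=(sI+e^{-s\tau}L_S)^{-1}$. The system is asymptotically stable exactly when $\tau$ is below the *delay threshold* $\pi/(2\lambda_{\max}(S))$ [1], [5]. We assign infinite norms to an unstable system.

### A. Robustness to Disturbances

For $1<q<\infty$, let $\|G\|_q^q=\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}\big(G^*(\mathrm j\omega)G(\mathrm j\omega)\big)^{q/2}d\omega$. Diagonalizing $L_S$ and rescaling $\omega$, as in [6], gives
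$$\|G_0\|_q^q=c_q\operatorname{tr}L_S^{1-q},\qquad\|G_0\|_\infty=1/\lambda_1(S),\tag{3}$$
where $c_q>0$ depends only on $q$. As in [1], we call $\|G_0\|_2^2$ the *$\mathcal H_2$ disorder* and $\|G_0\|_\infty$ the *$\mathcal H_\infty$ disorder*.

### B. Joint Robustness to Disturbances and Time Delay

**Definition 1.** A leader set $S$ is *dominant* if $\operatorname{tr}L_S^\alpha\le\operatorname{tr}L_T^\alpha$ for every $T$ with $|T|=|S|$ and every real $\alpha$ with $|\alpha|\ge1$.

**Proposition 1.** Among leader sets of its size, a dominant set maximizes the delay threshold, minimizes $\|G_0\|_q$ for every $2\le q\le\infty$, and minimizes $\|G_\tau\|_2$ and $\|G_\tau\|_\infty$ for every $\tau\ge0$.

*Proof.* Letting $\alpha\to\pm\infty$ gives
$$[\lambda_1(S),\lambda_{\max}(S)]\subseteq[\lambda_1(T),\lambda_{\max}(T)].\tag{4}$$
With (3), this proves the first two claims. Now let $\tau>0$ be a delay at which $T$, and hence $S$, is stable.

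A mode $\lambda$ contributes $\cos(\lambda\tau)/(2\lambda(1-\sin\lambda\tau))$ to $\|G_\tau\|_2^2$ [7, Theorem 3.1]. This equals $(\sec\lambda\tau+\tan\lambda\tau)/(2\lambda)$. The Taylor coefficients $b_j$ of $\sec+\tan$ are positive, and the radius of convergence is $\pi/2$. Thus $\|G_\tau\|_2^2=\frac12\sum_{j\ge0}b_j\tau^j\operatorname{tr}L_S^{j-1}$, and we compare term by term.

Next, $\|G_\tau\|_\infty^{-1}$ is the distance from the spectrum to the curve $\omega\mapsto-\mathrm j\omega e^{\mathrm j\omega\tau}$. The arc $|\omega|\tau\le\pi/2$ is the boundary of
$$\Omega=\{\rho e^{\mathrm j\vartheta}:\rho>0,\ \rho\tau+|\vartheta|<\pi/2\},$$
and the rest of the curve lies outside $\Omega$. The region $\Omega$ is convex, because its reciprocal polar radius $\tau/(\pi/2-|\vartheta|)$ is positive and convex. Hence the distance to the curve is concave on $(0,\pi/(2\tau))\subset\Omega$. Its minimum over a spectrum is attained at an extreme eigenvalue, and (4) completes the proof. ∎

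Our contributions are the following.

- We bound spectral sums of $L_S$ from both sides, for every connected graph and leader set (Theorem 1).
- We prove that a single leader is dominant under a condition weaker than (1), and that the new factor is sharp (Theorems 2 and 3).
- We give a sufficient condition for dominance of a set of any size (Theorem 4).
- For constant $p$ and $m\le n^{1/2-\epsilon}$, we locate the threshold for simultaneous optimality in $\mathcal G(n,p)$ (Theorem 5).

## IV. On the Spectrum of the Grounded Laplacian Matrix

### A. Smallest Eigenvalue of $L_S$

The estimate of $x_{\min}$ in (2) is useful only if $\bar\mu>2\sqrt{m|\partial S|}$. The following elementary bound has no such restriction. A bound of the same kind for one grounded node appears in [8].

**Lemma 1.** Let $\kappa=\max\{x_{\min},\ \bar\mu/(\bar\mu+\beta_{\max})\}$. Then $\kappa\bar\beta\le\lambda_1(S)\le\bar\beta$.

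*Proof.* Put $b=\beta_{\max}$ and $\theta=\bar\mu\bar\beta/(\bar\mu+b)$. By (2), it suffices to show $\lambda_1(S)\ge\theta$ when $\bar\mu>0$. In that case $\theta<\bar\mu$ and
$$L_S-\theta I\succeq\operatorname{diag}(\bar\mu-\theta+\beta_i)-\bar\mu J/N.$$
By Cauchy–Schwarz, the right side is positive semidefinite if the average of $\bar\mu/(\bar\mu-\theta+\beta_i)$ over $\mathcal F$ is at most $1$. By convexity in $\beta_i\in[0,b]$, this average is at most
$$\frac{\bar\mu(\bar\mu-\theta+b-\bar\beta)}{(\bar\mu-\theta)(\bar\mu-\theta+b)}.$$
The denominator exceeds the numerator by $\theta^2$. ∎

### B. Sums over the Spectrum of $L_S$

Merge $S$ into one node, keeping parallel edges and deleting loops. Let $\hat\mu_2\le\dots\le\hat\mu_{N+1}$ be the nonzero Laplacian eigenvalues of the resulting multigraph. For a single leader, $\hat\mu_j=\mu_j$ whichever node is chosen.

**Theorem 1.** Let $f\in C^1(0,\infty)$ be such that $\varphi(t)=-tf'(t)$ is nonincreasing and convex. Then $\Phi(a)=f(a)-f((N+1)a)$ is nonincreasing, and
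$$\Phi(\bar\beta)\ \le\ \operatorname{tr}f(L_S)-\sum_{j=2}^{N+1}f(\hat\mu_j)\ \le\ \Phi(\lambda_1(S)).\tag{5}$$
This applies to $f(t)=t^\alpha$ for every real $\alpha\le1$. Both bounds are attained when all followers have the same $\beta_i$.

*Proof.* Monotonicity follows from $\Phi(a)=\int_1^{N+1}\varphi(at)\,dt/t$.

By interlacing, the intervals $[\lambda_j(S),\hat\mu_{j+1}]$, $1\le j\le N$, have disjoint interiors. Let $U$ be their union. The middle term of (5) is $\int_U\varphi(t)\,dt/t$. Comparing traces, and using the matrix-tree theorem, we get
$$\int_Udt=|\partial S|,\qquad\int_U\frac{dt}t=\ln\frac{\prod_j\hat\mu_j}{\det L_S}=\ln(N+1).\tag{6}$$
For $a>0$, let $W=[a,(N+1)a]$ and $\chi=\mathbf 1_U-\mathbf 1_W$. Then $\int\chi\,dt/t=0$, and the middle term of (5) equals $\Phi(a)+\int\chi\varphi\,dt/t$.

First take $a=\lambda_1(S)$. Then $\chi$ vanishes to the left of $W$, is nonpositive on $W$, and is nonnegative to its right. Hence $\chi(t)\big(\varphi(t)-\varphi((N+1)a)\big)\le0$ for all $t$. Integrating against $dt/t$ gives the upper bound.

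Now take $a=\bar\beta$. Then $W$ has length $|\partial S|$, so (6) gives $\int\chi l\,dt/t=0$ for every affine function $l$. Choose $l$ to agree with $\varphi$ at the endpoints of $W$. By convexity, $\varphi-l$ is nonpositive on $W$ and nonnegative elsewhere. Thus $\chi(\varphi-l)\ge0$, which gives the lower bound.

For $f=t^\alpha$ with $\alpha\le1$, we have $\varphi'=-\alpha^2t^{\alpha-1}\le0$ and $\varphi''=\alpha^2(1-\alpha)t^{\alpha-2}\ge0$. If the followers have equal $\beta_i$, then $\lambda_1(S)=\bar\beta$ and the bounds coincide. ∎

**Remark 1.** Encoding interlacing spectra by the set $U$, and comparing $U$ with an interval, are ideas from the Markov–Krein moment problem [14]. For $f(t)=1/t$, (5) corresponds to classical bounds on mean hitting times of reversible chains [15].

### C. Exchanging Leaders

In this subsection $T\ne S$ has size $m$. Put $P=S\setminus T$, $Q=T\setminus S$ and $r=|P|=|Q|$. The matrix $L_{S\cup T}$ is a principal submatrix of both $L_S$ and $L_T$, so
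$$\lambda_j(T)\le\lambda_j(S\cup T)\le\lambda_{j+r}(S),\qquad1\le j\le N-r.\tag{7}$$
The same holds with $S$ and $T$ interchanged.

**Lemma 2.** If $d_k\ge\lambda_{\max}(S)$ for all $k\in P$, then $\operatorname{tr}L_S^\alpha\le\operatorname{tr}L_T^\alpha$ for all $\alpha\ge1$.

*Proof.* Use (7) for the lowest $N-r$ eigenvalues of $L_S$ and the hypothesis for the others. This gives
$$\operatorname{tr}L_S^\alpha\le\operatorname{tr}L_{S\cup T}^\alpha+\sum_{k\in P}d_k^\alpha.$$
The right side is $\sum_y(y^\top L_Ty)^\alpha$, where $y$ runs over the orthonormal basis formed by eigenvectors of $L_{S\cup T}$ and the coordinate vectors of $P$. Jensen's inequality gives $(y^\top L_Ty)^\alpha\le y^\top L_T^\alpha y$. ∎

**Lemma 3.** If
$$\lambda_1(S)-\lambda_1(T)\ge r\lambda_1(S)^2\Big(\frac1{\lambda_2(S)}-\frac1{\mu_n}\Big),$$
then $\operatorname{tr}L_S^{-\alpha}\le\operatorname{tr}L_T^{-\alpha}$ for all $\alpha\ge1$. A strict hypothesis gives a strict conclusion.

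*Proof.* Write $\lambda=\lambda_1(S)$. Pair $\lambda_{j+r}(S)$ with $\lambda_j(T)$ for $2\le j\le N-r$. On each side, $\min\{r,N-1\}$ eigenvalues of index at least $2$ remain unpaired. By (7) and the mean value theorem,
$$\sum_{j\ge2}\big(\lambda_j(S)^{-\alpha}-\lambda_j(T)^{-\alpha}\big)\le r\big(\lambda_2(S)^{-\alpha}-\mu_n^{-\alpha}\big)\le r\alpha\lambda^{1-\alpha}\Big(\frac1{\lambda_2(S)}-\frac1{\mu_n}\Big).$$
By convexity, $\lambda_1(T)^{-\alpha}-\lambda^{-\alpha}\ge\alpha\lambda^{-\alpha-1}(\lambda-\lambda_1(T))$. Under the hypothesis, this is at least the right side above. ∎

**Lemma 4.** Let $\lambda=\lambda_1(S)$ and $c\ge0$. Extend $\mathbf x$, with any normalization, by zero on $S$. Then $y=\mathbf x+c\mathbf 1_P-\sum_{i\in Q}x_ie_i$ vanishes on $T$, and
$$y^\top(L-\lambda I)y\le\sum_{i\in Q}(d_i-\lambda)x_i^2-\sum_{k\in P}\big[2c(A\mathbf x)_k-c^2(d_k-\lambda)\big]+2c\sum_{k\in P,\,i\in Q}A_{ki}x_i.\tag{8}$$

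*Proof.* The vector $(L-\lambda I)\mathbf x$ vanishes on $\mathcal F$ and equals $-(A\mathbf x)_k$ at $k\in S$. With $w=y-\mathbf x$, the left side of (8) is therefore
$$-2c\sum_{k\in P}(A\mathbf x)_k+\sum_v(d_v-\lambda)w_v^2-w^\top Aw.$$
Edges inside $P$ or inside $Q$ contribute nonpositive terms to $-w^\top Aw$. Dropping them gives (8). ∎

## V. Application of the Spectrum of $L_S$ to Leader Selection

### A. A Sufficient Condition for a Single Leader

We can now prove the main result. For one leader, $\kappa=\max\{x_{\min},\bar\mu/(\bar\mu+1)\}$.

**Theorem 2.** Consider a connected graph and a node $k$, and compute $\kappa$ for $S=\{k\}$. Suppose that
$$d_k\ge2d_i\quad\text{and}\quad\kappa d_k\ge d_i\qquad\text{for all }i\ne k.\tag{9}$$
In particular, (9) holds if $d_k\ge\max\{2,1/x_{\min}\}\,d_i$ for all $i\ne k$. Then
$$\operatorname{tr}L_k^\alpha\le\operatorname{tr}L_i^\alpha\qquad\text{for every node }i\text{ and every real }\alpha.$$
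Consequently, among single leaders, $k$ maximizes the delay threshold, minimizes $\|G_0\|_q$ for all $1<q\le\infty$, and minimizes $\|G_\tau\|_2$ and $\|G_\tau\|_\infty$ for all $\tau\ge0$. The first condition in (9) may be weakened to $d_k\ge\lambda_{\max}(k)$.

*Proof.* Let $i\ne k$. By Lemma 1, $\lambda_1(k)\ge\kappa d_k/(n-1)\ge d_i/(n-1)$. For $\alpha\le1$, apply the upper bound of Theorem 1 to $k$ and the lower bound to $i$:
$$\operatorname{tr}L_k^\alpha-\sum_{j\ge2}\mu_j^\alpha\le\Phi(\lambda_1(k))\le\Phi\Big(\frac{d_i}{n-1}\Big)\le\operatorname{tr}L_i^\alpha-\sum_{j\ge2}\mu_j^\alpha.$$
Gershgorin's theorem gives $\lambda_{\max}(k)\le2\max_{v\ne k}d_v\le d_k$, so Lemma 2 covers $\alpha\ge1$. The remaining claims follow from (3) and Proposition 1. ∎

When $\bar\mu\ge1$ we have $\kappa\ge1/2$, and the eigenvector drops out of the condition.

**Corollary 1.** If $\mathcal G-k$ has algebraic connectivity at least $1$ and $d_k\ge2d_i$ for all $i\ne k$, then all conclusions of Theorem 2 hold.

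### B. Sharpness of the Condition

For $a\ge3$, let $C(a,s)$ be obtained from the $a$-cycle by replacing each node with $s$ nodes and each edge with a complete bipartite graph. It is $2s$-regular, and for fixed $a$ its algebraic connectivity is $\Theta(s)$. The algebraic connectivity remains $\Theta(s)$ if we delete one node, which lowers it by at most $1$ [16]. It also remains $\Theta(s)$ if we attach a new node $k$ to $\Theta(s)$ nodes. Indeed, if $\bar y$ is the mean of a vector $y$ over the old nodes, then
$$d_k(y_k-\bar y)^2\le2\sum_{j\in\mathcal N_k}(y_k-y_j)^2+2\sum_{j\ne k}(y_j-\bar y)^2.$$

**Theorem 3.** Let $0<x<1$ and $1\le c<\max\{2,1/x\}$. There is a connected graph with a node $k$ such that $x_{\min}\ge x$ and $d_k\ge cd_i$ for all $i\ne k$, but $k$ does not optimize all three metrics. More precisely:

1. If $c<2$, the graph can be chosen so that $k$ does not maximize the delay threshold.
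2. If $c<1/x$, it can be chosen so that $k$ minimizes neither the $\mathcal H_2$ nor the $\mathcal H_\infty$ disorder.

*Proof.* 1) Fix $c'\in(c,2)$ and join $k$ to $\lfloor c's/2\rfloor$ nodes on each side of $K_{s,s}$. The degree condition holds for large $s$. Since $\bar\mu=s$, (2) gives $x_{\min}\to1$.

The matrix $L$ differs from $L(K_{s,s})\oplus(d_k)$ by a matrix of norm at most $1+\sqrt{d_k}$. Hence, for large $s$,
$$\mu_{n-1}\le\max\{s,d_k\}+1+\sqrt{d_k}<2s.$$
Take an involutive automorphism that swaps the sides and fixes $k$. The vectors that are odd under it vanish at $k$ and form an $L$-invariant subspace. One of them, equal to $\pm1$ on the two sides, has Rayleigh quotient at least $2s$. So $\mu_n$ is simple, and its eigenvector $y$ has $y_k=0$. Therefore $\lambda_{\max}(k)=\mu_n$, whereas $\lambda_{\max}(i)<\mu_n$ whenever $y_i\ne0$.

2) Fix $x'\in(x,1/c)$ and define $\gamma>0$ by $\gamma/(c+\gamma)=x'$. Fix integers $b\ge a>2(c+\gamma)+1$. Connect $C(a,s)$ to $C(b,s)$ by a matching of $\lfloor2\gamma s\rfloor$ edges, and join $k$ to $\lceil c(2s+2)\rceil$ nodes of $C(a,s)$. All other degrees are at most $2s+2$. Let $i$ be an unmatched node of $C(b,s)$.

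Each of $L_k$ and $L_i$ has the form $K+E$. Here $K$ is the Laplacian of two disjoint graphs, each with algebraic connectivity $\Theta(s)$. The matrix $E$ accounts for the matching and the edges to the leader, so $\|E\|\le3$. By the Schur complement, the two smallest eigenvalues are within $O(1/s)$ of those of $E$ compressed to $\ker K$. As $s\to\infty$, they converge to the critical values of
$$\frac{2cy_1^2+2\gamma(y_1-y_2)^2}{ay_1^2+by_2^2}\quad\text{for }L_k,\qquad\frac{2y_2^2+2\gamma(y_1-y_2)^2}{ay_1^2+by_2^2}\quad\text{for }L_i.$$
For $L_k$, normalize $\mathbf x$ to have largest entry $1$. Then $\|K\mathbf x\|=\|(\lambda_1(k)I-E)\mathbf x\|=O(\sqrt s)$, so $\mathbf x$ is within Euclidean distance $O(s^{-1/2})$ of $\ker K$. Thus $\mathbf x$ converges uniformly to the minimizer of the first quotient, which is unique up to scaling.

Now let $b\to\infty$ in these limits. The minimizer has $y_1/y_2\to x'$, and
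$$b\lambda_1(k)\to2cx'<2,\qquad b\lambda_1(i)\to2,\qquad\lambda_2(i)\to2\gamma/a.$$
Choose $b$ large, and then $s$ large. We obtain $x_{\min}\ge x$ and $\lambda_1(i)>\lambda_1(k)$. By (7), also
$$\operatorname{tr}L_i^{-1}-\operatorname{tr}L_k^{-1}\le\frac1{\lambda_1(i)}+\frac1{\lambda_2(i)}-\frac1{\lambda_1(k)}<0.\qquad∎$$

### C. A Sufficient Condition for Multiple Leaders

For two leaders, no lower bound on the degree ratio in terms of $x_{\min}$ alone ensures optimality.

**Example 1.** Let $4$ divide $b$. Join a node $k_2$ to a quarter of $C(b,s)$. Join a node $k_1$ to the other three quarters and to a leaf $u$. For $S=\{k_1,k_2\}$, every follower has $\beta_i=1$, so we may take $x_{\min}=1$. Each leader's degree is at least $b/12$ times each follower's degree.

Put $T=\{k_1,u\}$ and $M=L_{S\cup T}$. The smallest eigenvalue of $M$ is $1$, and $\operatorname{tr}L_S^{-1}=1+\operatorname{tr}M^{-1}$. The followers of $T$ induce a graph with algebraic connectivity $\Theta(s)$. As $s\to\infty$, we thus have $\lambda_2(T)\to\infty$, and $\lambda_1(T)\to3/4$ by Lemma 1. Interlacing gives
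$$\operatorname{tr}L_T^{-1}\le\frac1{\lambda_1(T)}+\frac1{\lambda_2(T)}+\operatorname{tr}M^{-1}-1=\operatorname{tr}L_S^{-1}-\frac23+o(1).$$
So $S$ does not minimize the $\mathcal H_2$ disorder, however large $b$ is.

The obstruction is a second slow mode. The next theorem accounts for it through $\lambda_2(S)$.

**Theorem 4.** A leader set $S$ of any size in a connected graph is dominant if, for all $k\in S$ and $i\in\mathcal F$,
$$d_k\ge2d_i\quad\text{and}\quad x_{\min}^2(d_k-2\beta_k)\ge d_i+2\beta_i+\frac{|\partial S|^2}{N\lambda_2(S)}.$$
The first condition may be weakened to $d_k\ge\lambda_{\max}(S)$.

*Proof.* Let $T\ne S$ have size $m$. Gershgorin's theorem and Lemma 2 cover the exponents $\alpha\ge1$.

Apply Lemma 4 with $\max_ix_i=1$ and $c=x_{\min}$. Since $(A\mathbf x)_k\ge x_{\min}(d_k-\beta_k)$ and $\lambda\le|\partial S|/N$,
$$y^\top(L-\lambda I)y\le\sum_{i\in Q}(d_i+2\beta_i)-x_{\min}^2\sum_{k\in P}(d_k-2\beta_k)\le-\frac{rN\lambda^2}{\lambda_2(S)}.$$
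The vector $y$ vanishes on $T$, and $0<\|y\|^2\le N$. Hence $\lambda_1(T)\le\lambda-r\lambda^2/\lambda_2(S)$, and Lemma 3 covers the exponents $\alpha\le-1$. ∎

## VI. Optimal Leaders in Random Graphs

Fix $p\in(0,1)$ and $\epsilon>0$. Implicit constants may depend on them, and "a.a.s." means with probability tending to $1$. By Chernoff's bound and the Füredi–Komlós theorem [17], there is a constant $C_0$ such that the Erdős–Rényi (ER) graph $\mathcal G(n,p)$ a.a.s. satisfies
$$\max_v|d_v-np|\le C_0\sqrt{n\ln n},\qquad\|A-pJ\|\le C_0\sqrt n.\tag{10}$$
Restricting the quadratic form of $L$ to $\mathbf 1^\perp$ then shows that $\mu_2$ and $\mu_n$ are both $np+O(\sqrt{n\ln n})$.

**Example 2.** Suppose $(1+\epsilon)p<1$. Attach $m=o(\sqrt n)$ new nodes to $\mathcal G(n,p)$, each joined to any $\lceil(1+\epsilon)np\rceil$ old nodes, and let $S$ be the set of new nodes. By (2) and (10), a.a.s. $x_{\min}\to1$, $\lambda_{\max}(S)\le(1+o(1))np$ and $|\partial S|^2/(N\lambda_2(S))=O(m^2)=o(n)$. So $S$ is dominant by Theorem 4. The corresponding construction in [1, Example 3] uses $(2+\epsilon)d_{\max}$ links and one leader.

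We now select leaders among the nodes of the random graph itself.

**Theorem 5.** Consider $\mathcal G(n,p)$ with constant $p\in(0,1)$, and let $1\le m\le n^{1/2-\epsilon}$. Let $S^*$ consist of the $m$ nodes of largest degree. A.a.s. $S^*$ is well defined, and the following hold among sets of size $m$.

1. $S^*$ is the unique maximizer of the delay threshold.
2. If $m^3\ln n/n\to0$, then $S^*$ is also the unique minimizer of $\|G_0\|_q$ for every $2\le q\le\infty$.
3. If $m^3\ln n/n\to\infty$, then $S^*$ does not minimize the $\mathcal H_\infty$ disorder. Hence no set optimizes both that disorder and the delay threshold.

The threshold comes from comparing two scales. The delay threshold ranks nodes by $d_v$, and consecutive degrees near rank $m$ differ by about
$$g=\frac1m\sqrt{\frac n{\ln n}}.$$
The $\mathcal H_\infty$ disorder ranks nodes approximately by $d_v-2\beta_v$, and $\beta_v$ fluctuates by about $\sqrt m$. The following subsections give the proof.

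### A. Spacing of the Largest Degrees

Let $d_{(1)}\ge\dots\ge d_{(n)}$ be the ordered degrees. Put $\bar d=(d_{(m)}+d_{(m+1)})/2$ and $\rho_v=|d_v-\bar d|$. Define $\psi(j)=m+1-j$ for $j\le m$, and $\psi(j)=m\ln(j/m)$ for $j>m$.

Choose $\eta\to0$ with $\eta\ge(\ln n)^{-1/4}$, and set $h=\eta g$. Then $h\ge n^{\epsilon/2}$ for large $n$. In part 2 we have $g/\sqrt m\to\infty$, and we let $\eta$ decrease slowly enough that $h/\sqrt m\to\infty$.

**Lemma 5.** A.a.s.,
$$|d_{(j)}-\bar d|\ge h\psi(j)\qquad\text{for all }j.\tag{11}$$
If $m^3\ln n/n\to\infty$ and $\ell\ge1$ is fixed, then a.a.s.
$$4\ell<d_{(j)}-d_{(j+1)}<\frac{\sqrt m}{2\ell}\qquad\text{whenever }|j-m|\le\ell.\tag{12}$$

*Proof.* By McKay and Wormald [18], the degree sequence is within total variation distance $o(1)$ of the following model. Draw $p'$ from a normal law with mean $p$ and variance $p(1-p)/(n^2-n)$, truncated to $(0,1)$. Then take $n$ independent $\mathrm{Bin}(n-1,p')$ variables, conditioned on an even sum. We may assume $|p'-p|\le\ln n/n$. The sum is then even with probability $1/2+o(1)$, so it suffices to treat independent variables, uniformly in such $p'$.

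Let $\Lambda(d)=-\ln\Pr(\mathrm{Bin}(n-1,p')\ge d)$. Its increments are nondecreasing, by log-concavity. They are $\Theta(\sqrt{\ln n/n})$ when $d-np=\Theta(\sqrt{n\ln n})$, because consecutive binomial probabilities there have ratio $1-\Theta(\sqrt{\ln n/n})$. By the usual binomial tail estimates, a.a.s. $d_{(j)}$ lies in this range for all $j\le\sqrt n$.

Realize each variable as $\max\{d:\Lambda(d)\le E\}$, with $E$ a standard exponential. By Rényi's representation, the decreasing order statistics satisfy $E_{(l)}-E_{(l+1)}=\xi_l/l$, where the $\xi_l$ are independent standard exponentials. Hence there are constants $c,C>0$ such that a.a.s.
$$d_{(i)}-d_{(j)}+1\ge cgm\sum_{l=i}^{j-1}\frac{\xi_l}l\quad(i<j),\qquad d_{(j)}-d_{(j+1)}-1\le Cgm\frac{\xi_j}j\quad(j+1\le\sqrt n).$$
Under the hypothesis of (12), $g\to\infty$ and $g=o(\sqrt m)$, so (12) follows.

By the strong law of large numbers and $\eta\to0$, a.a.s. the average of the $\xi_l$ over every integer interval with an endpoint at $m$ is at least $\sqrt\eta$. For $j\le m$ this gives $m\sum_{l=j}^m\xi_l/l\ge\sqrt\eta\,\psi(j)$. For $j>m$, summation by parts gives $m\sum_{l=m}^{j-1}\xi_l/l\ge\sqrt\eta\,\psi(j)$.

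Finally, $|d_{(j)}-\bar d|$ is at least $(d_{(j)}-d_{(m+1)})/2$ in the first case and at least $(d_{(m)}-d_{(j)})/2$ in the second. It is therefore at least $(cg\sqrt\eta\,\psi(j)-1)/2\ge h\psi(j)$. ∎

### B. Delay Threshold in ER Random Graphs

We cap the diagonal of $L$ and treat the excess as a perturbation, following the Birman–Schwinger principle. For an integer $0\le u\le n$, put
$$\tilde L=\operatorname{diag}(\min\{d_v,u\})-A,\qquad z=u+(C_0+2)\sqrt n,\qquad R=(zI-\tilde L)^{-1}.$$
Under (10) we have $zI-\tilde L\succeq2\sqrt n\,I+pJ$. Hence
$$\|R\|\le\frac1{2\sqrt n},\qquad\|R\|_F\le1,\qquad\|R\mathbf 1\|\le1,\qquad\mathbf 1^\top R\mathbf 1\le\frac1p.\tag{13}$$
Let $\sigma=p(1-p)\operatorname{tr}R$, $\zeta=z-u-\sigma$ and $\zeta_v=z-\min\{d_v,u\}-\sigma$. Then $\zeta=\Theta(\sqrt n)$ and $\zeta_v\ge\zeta$.

**Lemma 6.** A.a.s., uniformly in $u$ and in the nodes $v,w$,
$$R_{vw}=\delta_{vw}/\zeta_v+O(\ln n/n).$$

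*Proof.* Fix $u$ and a pair $Z$ of nodes. Let $R'$ be formed like $R$ from the graph $\mathcal G-Z$, using its own degrees and the same $u,z$. Let $R''$ be the inverse of the principal submatrix of $zI-\tilde L$ outside $Z$. Under (10), both satisfy (13).

Their inverses differ by a diagonal matrix of norm at most $2$, so $\|R'-R''\|\le1/n$. Together with interlacing, this gives $\operatorname{tr}R'=\operatorname{tr}R+O(1)$.

For $v\in Z$, let $a_v$ be column $v$ of $A$, restricted to the nodes outside $Z$. Condition on any $\mathcal G-Z$ for which $R'$ satisfies (13). The vectors $a_v-p\mathbf 1$ then have independent, bounded, centered entries. For a vector $X$ with such entries, the Hanson–Wright inequality [19] states that
$$\Pr\big(|X^\top MX-\mathbb EX^\top MX|>t\big)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$
Apply it to the concatenation of the two centered vectors, and apply Hoeffding's inequality to the linear terms. Outside an event of probability $e^{-\Omega(\ln^2n)}$,
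$$a_v^\top R'a_w=\delta_{vw}\,p(1-p)\operatorname{tr}R'+O(\ln n)\qquad(v,w\in Z).$$
A union bound covers all $u$ and $Z$.

Replacing $R'$ by $R''$ changes the left side by $O(1)$. By the Schur complement formula, the inverse of the block $R_{ZZ}$ is therefore $\operatorname{diag}(\zeta_v)_{v\in Z}+O(\ln n)$. Inverting this $2\times2$ matrix proves the lemma. ∎

*Proof of Theorem 5, part 1.* Assume (10), (11) and the conclusion of Lemma 6. By (11), $S^*$ is well defined.

Increasing $u$ by one changes $zI-\tilde L$ by a matrix of norm at most $1$, so it changes $\sigma$ by at most $1$. Thus $u+\zeta=z-\sigma$ moves in steps of size at most $2$, from $O(\sqrt n)$ to above $n$. Choose $u$ with $|u+\zeta-\bar d|\le2$. We show that
$$\lambda_{\max}(S^*)<z<\lambda_{\max}(T)\qquad\text{for every other set }T\text{ of size }m.$$

Let $H=\{v\notin S^*:d_v>u\}$ and $\Delta=\operatorname{diag}(d_v-u)_{v\in H}$. With $\Delta$ extended by zero, $L_{S^*}$ is a principal submatrix of $\tilde L+\Delta$. Moreover, $\tilde L+\Delta\prec zI$ if $H$ is empty or $R_{HH}\prec\Delta^{-1}$. For $v\in H$ we have $\zeta_v=\zeta$ and
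$$\frac1{d_v-u}-\frac1\zeta\ge\frac{\rho_v-2}{\zeta^2}.$$
By Lemma 6 and Cauchy–Schwarz, there are constants $c,C>0$ such that
$$y^\top(\Delta^{-1}-R_{HH})y\ge\frac1n\Big(c-C\ln n\sum_{v\in H}\frac1{\rho_v}\Big)\sum_{v\in H}\rho_vy_v^2.$$
Every $v\in H$ has $\rho_v=O(\sqrt n)$. By (11), its rank $j$ satisfies $\ln(j/m)=O((\ln n)^{3/4})$. Hence
$$\rho_v\ge hm(j-m)/j\ge h(j-m)n^{-o(1)}.$$
It follows that $\sum_{v\in H}1/\rho_v\le n^{o(1)}/h=o(1/\ln n)$. The quadratic form is positive definite, so $\lambda_{\max}(S^*)<z$.

Now take $k\in S^*\setminus T$, and note that $d_k>u$. Write $Re_k=y+w$, where $w$ is supported on $T$ and $y$ vanishes on $T$. By Lemma 6, $\|w\|^2=O(m\ln^2n/n^2)$. The block of $zI-\tilde L$ on $T$ has norm $O(\sqrt{n\ln n}+m)$. Since $m\le n^{1/2-\epsilon}$,
$$y^\top(zI-\tilde L)y=R_{kk}+w^\top(zI-\tilde L)w=R_{kk}+o(1/n).$$
Also $L\succeq\tilde L+(d_k-u)e_ke_k^\top$, $y_k=R_{kk}$ and $1/R_{kk}=\zeta+O(\ln n)$. Therefore
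$$y^\top(zI-L)y\le R_{kk}^2\big(u+\zeta-d_k+O(\ln n)\big)\le R_{kk}^2\big(-h+O(\ln n)\big)<0.$$
This gives $\lambda_{\max}(T)>z$. ∎

### C. Network Disorder in ER Random Graphs

**Lemma 7.** There is a constant $C_1$ for which (10) implies the following for large $n$. Let $S\ne T$ have size $m$, define $P,Q,r$ as in Section IV-C, and compute $\beta_v$ for $S$. If
$$\Gamma=\sum_{k\in P}(d_k-2\beta_k)-\sum_{i\in Q}(d_i-2\beta_i)-C_1r^2\sqrt m>0,$$
then $\lambda_1(S)-\lambda_1(T)\ge\Gamma/(2n)$.

*Proof.* Let $\lambda=\lambda_1(S)\le m$. Normalize $\mathbf x=\mathbf 1_{\mathcal F}+\mathbf w$, with $\mathbf w\perp\mathbf 1$ supported on $\mathcal F$. Multiplying the eigenvector equation by $\mathbf w^\top$ gives
$$\mathbf w^\top(L-\lambda I)\mathbf w=-\mathbf w^\top(A-pJ)\mathbf 1_S.$$
Thus $\|\mathbf w\|\le C_0\sqrt{nm}/(\mu_2-\lambda)=O(\sqrt{m/n})$. Consequently $(A\mathbf x)_v=d_v-\beta_v+O(\sqrt m)$ for every $v$.

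For a follower $i$, the equation $(d_i-\lambda)x_i=(A\mathbf x)_i$ now gives $x_i-1=O(m/n)$ and
$$(d_i-\lambda)x_i^2=2(A\mathbf x)_i-(d_i-\lambda)+O(m^2/n).$$
Apply (8) with $c=1$. Each summand in its first two sums equals $d_v-2\beta_v+\lambda+O(\sqrt m)$, and the terms $\lambda$ cancel. The last term is at most $3r^2$. Hence $y^\top(L-\lambda I)y\le-\Gamma$ for a suitable $C_1$, while $\|y\|^2\le2n$. ∎

From now on, $\beta_v$ is computed for $S^*$. Since $S^*$ depends on the edges, we control $\beta_v$ by conditioning. Call two graphs *$Z$-equivalent* if they have the same edges inside $Z$, the same edges outside $Z$, and the same degree at each node of $Z$.

All graphs in one class are equally likely. Given the class, the sets $\mathcal N_v\setminus Z$, $v\in Z$, are therefore independent uniform subsets of prescribed sizes. Within a class every degree varies by at most $|Z|$, and so do every $d_{(j)}$ and $\bar d$.

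*Proof of Theorem 5, part 2.* We first show that a.a.s.
$$|\beta_v-mp|\le\rho_v/4\qquad\text{for all }v.\tag{14}$$
Consider a $\{v\}$-equivalence class containing a graph that satisfies (10) and (11). Throughout the class, $S^*$ is the same set, $\rho_v$ varies by at most $1$, and (11) holds with $h/2$ in place of $h$.

Given the class, $\beta_v$ is hypergeometric with at most $m$ draws and mean $mp+O(1)$. By Hoeffding's inequality for sampling without replacement [20], (14) fails at $v$ with conditional probability at most $2e^{-c\rho_v^2/m}$. Here $c>0$ is constant, and $\rho_v$ may be evaluated at any graph of the class. Summing over classes and nodes, the probability that (10) and (11) hold but (14) fails is at most
$$2\sum_{j=1}^n\exp\Big(-\frac{ch^2\psi(j)^2}{4m}\Big).$$
For $j\le2m$ we have $\psi(j)\ge\max\{1,|j-m|\}/2$, so these terms sum to $o(1)$ because $h^2/m\to\infty$. Each remaining term is $e^{-\Omega(\sqrt n)}$. This proves (14).

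Let $T\ne S^*$. By (14) and (11),
$$\sum_{k\in P}(d_k-2\beta_k)-\sum_{i\in Q}(d_i-2\beta_i)\ge\frac12\sum_{v\in P\cup Q}\rho_v\ge\frac{hr^2}4.$$
Since $h/\sqrt m\to\infty$, Lemma 7 gives $\lambda_1(S^*)-\lambda_1(T)\ge hr/(10n)$. On the other hand,
$$r\lambda_1(S^*)^2\Big(\frac1{\mu_2}-\frac1{\mu_n}\Big)=O\Big(\frac{rm^2\sqrt{\ln n}}{n^{3/2}}\Big)=o\Big(\frac{r\sqrt m}n\Big).$$
Thus Lemma 3 applies with strict inequality, and (3) completes the proof. ∎

*Proof of Theorem 5, part 3.* Fix $\ell\ge1$ and put $K=C_1+1$. For a graph satisfying (10) and (12), let $Z$ be the set of nodes of ranks $m-\ell+1,\dots,m+\ell$, and consider its $Z$-equivalence class. By (12), every graph in the class has the same set $Z$ at these ranks and the same $S^*$. The classes obtained in this way are therefore disjoint, and their total probability is $1-o(1)$. In each class, the degrees in $Z$ differ by at most $\sqrt m$.

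Given such a class, the variables $|\mathcal N_v\cap(S^*\setminus Z)|$, $v\in Z$, are independent and hypergeometric. Each differs from $\beta_v$ by a fixed amount that is at most $\ell$. Since $m=o(\sqrt n)$, each is within total variation distance $o(1)$ of a binomial variable with mean $mp+O(\ell)$ and variance $(1+o(1))mp(1-p)$.

By the central limit theorem, each of the events $\beta_v\ge mp+K\sqrt m$ and $\beta_v\le mp-K\sqrt m$ has conditional probability at least $\delta$ for large $n$, where $\delta>0$ does not depend on $\ell$. So, with probability at least $1-2(1-\delta)^\ell-o(1)$, there are $k\in S^*$ and $i\notin S^*$ such that
$$d_k-d_i\le\sqrt m,\qquad\beta_k-\beta_i\ge2K\sqrt m.$$
As $\ell$ is arbitrary, such a pair exists a.a.s.

Apply Lemma 7 with $S=(S^*\setminus\{k\})\cup\{i\}$ and $T=S^*$. Passing from $S^*$ to $S$ changes each $\beta_v$ by at most $1$, so $\Gamma\ge(4K-1-C_1)\sqrt m-4>0$. Hence $\lambda_1(S)>\lambda_1(S^*)$. The last assertion follows from part 1. ∎

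## VII. Summary and Conclusions

We determined the sharp degree factor, $\max\{2,1/x\}$ for graphs with $x_{\min}\ge x\in(0,1)$, that makes a single leader optimal for both disturbances and delay. The same condition gives optimality when the two act together. The proof compares whole spectra using the trace and the matrix-tree theorem. We also gave a sufficient condition for multiple leaders, which we do not claim is sharp, and located the threshold $(n/\ln n)^{1/3}$ for simultaneous optimality in ER graphs. That result assumes constant $p$ and $m\le n^{1/2-\epsilon}$. Sparse graphs, larger leader sets and the critical window are not covered.

## References

[1] M. Pirani, E. Moradi Shahrivar, B. Fidan and S. Sundaram, "Robustness of leader-follower networked dynamical systems," arXiv:1604.08651, 2016.

[2] M. Pirani and S. Sundaram, "On the smallest eigenvalue of grounded Laplacian matrices," *IEEE Trans. Automatic Control*, 2016; arXiv:1406.2271.

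[3] S. Patterson and B. Bamieh, "Leader selection for optimal network coherence," *IEEE Conf. Decision and Control*, 2010.

[4] K. Fitch and N. E. Leonard, "Joint centrality distinguishes optimal leaders in noisy networks," *IEEE Trans. Control of Network Systems*, vol. 3, 2016.

[5] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Automatic Control*, vol. 49, 2004.

[6] M. Siami and N. Motee, "Growing linear consensus networks endowed by spectral systemic performance measures," arXiv:1706.07832, 2017.

[7] Y. Ghaedsharaf, M. Siami, C. Somarakis and N. Motee, "Performance improvement in noisy linear consensus networks with time-delay," arXiv:1810.08287, 2018.

[8] L. Becchetti, V. Bonifaci and E. Natale, "Pooling or sampling: Collective dynamics for electrical flow estimation," arXiv:1804.06127, 2018.

[9] G. L. Miller, N. J. Walkington and A. L. Wang, "Hardy-Muckenhoupt bounds for Laplacian eigenvalues," arXiv:1812.02841, 2018.

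[10] R. Wang, X. Zhou, W. Li and Z. Zhang, "Maximizing the smallest eigenvalue of grounded Laplacian matrix," arXiv:2110.12576, 2021.

[11] N. Apollonio, V. Tora and D. Vergni, "The critical patch size problem in random graphs," arXiv:2604.00624, 2026.

[12] A. Ottolini and S. Steinerberger, "Concentration of hitting times in Erdős–Rényi graphs," *J. Graph Theory*, 2024.

[13] A. Campbell, K. Luh and S. O'Rourke, "Universality for the extreme eigenvalues of Laplacian random matrices," arXiv:2610.09076, 2026.

[14] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

[15] D. Aldous and M. Brown, "Inequalities for rare events in time-reversible Markov chains I," in *Stochastic Inequalities*, IMS, 1992.

[16] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Math. J.*, vol. 23, 1973.

[17] Z. Füredi and J. Komlós, "The eigenvalues of random symmetric matrices," *Combinatorica*, vol. 1, 1981.

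[18] B. D. McKay and N. C. Wormald, "The degree sequence of a random graph. I. The models," *Random Structures & Algorithms*, vol. 11, 1997.

[19] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
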